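# Underwriter: A Constant-Speed, Constant-Competitive Insurance Scheme for Job Flowtime under Hierarchical Poisson Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

A job can be insured against cluster failures by running copies of it in several places. We ask how much extra speed this takes if jobs arrive online and expected weighted flowtime must stay within a constant factor of the optimum. Each job is a single task with known processing times on unrelated slots. The slots lie in a hierarchy of failure domains. Each domain fails as an independent Poisson process of known rate, loses all unfinished progress, and recovers at once. The job sequence is independent of the failures.

We design Underwriter, an online algorithm that is $(3+\varepsilon)$-speed $\varepsilon^{-O(1)}$-competitive against a prophet who knows all future jobs and failures. If every processing time is at least a $\delta$ fraction of its slot's mean time between failures, speed $2+\varepsilon$ gives ratio $\varepsilon^{-O(1)}/\delta$. No speed below $2$ works for all $\delta$. Against a benchmark that knows the jobs but not the failures, speed $1+\varepsilon$ gives ratio $O_\varepsilon(1/\delta)$ under the same condition, and the condition cannot be dropped. If failure domains may overlap arbitrarily, no constant speed gives a constant ratio against the prophet.

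## 1 Introduction

Clusters in a cloud-edge system differ in performance and in reliability. A single fault can destroy the unfinished work of a slot, a cluster or a region. Wang, Qian and Lu [1] proposed treating cross-cluster copies as insurance against such events, and built the scheduler PingAn on this idea. Their competitive analysis, however, leaves the failures out, because the effect on flowtime is hard to measure. This leaves open whether insurance can guarantee good flowtime when failures do occur.

Failures create three obstacles. A suspended copy can be erased, so preemption is no longer free. Copies that share a failure domain tend to die together, so their benefits do not add up. And the offline optimum knows which slots will survive, so it wastes no work at all.

We overcome these obstacles for single-task jobs with known processing times under hierarchical Poisson failures. We use two benchmarks, both of which know all jobs in advance. The *prophet* also knows all failures, while the *planner* sees them only as they occur. An instance has *floor* $\delta$ if every processing time is at least a $\delta$ fraction of its slot's mean time between failures. The table shows which speeds give a competitive ratio independent of the jobs, the slots and the hierarchy.

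| Benchmark | With a floor $\delta$ (ratio may depend on $\delta$) | Without a floor |
|---|---|---|
| Prophet | $2+\varepsilon$ suffices; each speed below $2$ fails for some $\delta$ | $3+\varepsilon$ suffices; each speed below $2$ fails |
| Planner | $1+\varepsilon$ suffices | $2+\varepsilon$ suffices; some speed above $1$ fails |

The number $2$ has a short explanation. On a slot with failure rate $1$, the gap $L$ between failures is exponential with mean $1$, and the prophet can fill each gap with one job of size $L$. Without foresight, a processor of speed $s$ needs expected time $e^{L/s}-1$ for that job, and

$$\mathbb E[e^{L/s}-1]=\frac1{s-1}.$$

So $c$ such processors keep up only if $c(s-1)\ge1$. Our main theorem is a converse. Given a floor, $c(s-1)>1$ suffices for constant-competitive flowtime, whatever the arrivals, the weights, the heterogeneity and the hierarchy.

Our contributions are the following.

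- We give an online algorithm that chooses both the number and the location of copies, and prove the upper bounds in the table.
- We determine the trade-off between speed and capacity against the prophet. With a floor, the boundary is $c(s-1)=1$. Without one, the number of $(1+\varepsilon)$-speed processors needed per slot lies between $1/\varepsilon$ and $1/\varepsilon+2$.
- We show that a job may need polynomially many simultaneous copies, and that the guarantee against the prophet is impossible for arbitrary overlapping domains.

## 2 Related Work

**Flowtime with cloning:** Xu and Lau [2] and Xu et al. [3] analyze cloning through speedup functions, and PingAn [1] carries this approach across clusters. None of these analyses covers failures that erase progress. PingAn also treats precedence constraints, random execution rates and shared gate bandwidth, which we do not.

**Flowtime on reliable machines:** Greedy dispatch is $(1+\varepsilon)$-speed $O_\varepsilon(1)$-competitive on unrelated machines [4, 5]. Recent work reaches much more general rate constraints [6, 7], still assuming that work is never lost. We take from [4, 5] the idea of charging a job its marginal delay and comparing the charge with later queue weights. Gupta et al. [8] use this idea for stochastic processing times.

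**Scheduling with failures:** Kalyanasundaram and Pruhs [9] use redundancy against unpredictable faults for jobs that are released together. Fernández Anta et al. [10] study pending work on identical processors with adversarial crashes. Böhm et al. [11] show that speed $4$ matches the offline throughput of one adversarially jammed channel, up to an additive constant. Our failures are random, so these results are incomparable with ours. Crutchfield et al. [12] approximate expected makespan with replication under independent failures. To our knowledge, no constant-speed, constant-competitive guarantee for weighted flowtime on unrelated machines was known when failures erase progress.

**Correlated failures:** We use the common-shock model of Marshall and Olkin [13]. Mills et al. [14] study static replica placement in hierarchical domains. Our choice of copies adapts the cutset and second-moment method of Lyons [15] for percolation on trees. Here the copies start at times that depend on earlier failures.

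## 3 System Model and Insurance Problem

### 3.1 Slots, Failure Domains and Jobs

There are $m$ slots and a family of sets of slots called *domains*. Domain $D$ suffers *shocks* according to a Poisson process of known rate $\mu_D$, independently of the other domains. Let $\lambda_i>0$ be the total rate of the domains containing slot $i$. Let $\lambda_{ii'}$ be the total rate of those containing both $i$ and $i'$, and let $\Lambda_D=\sum_{D'\supseteq D}\mu_{D'}$.

Except in Theorem 12, the domains are *hierarchical*: any two are nested or disjoint. By adding domains of rate zero, we assume that all singletons and the set of all slots are domains.

An instance has finitely many jobs, fixed independently of the shocks. Job $j$ has release time $r_j$, weight $w_j>0$, and processing time $p_{ij}\in(0,\infty]$ on slot $i$, finite for some $i$. These data are revealed at time $r_j$.

A job may have copies on many slots, and it completes when a copy on some slot $i$ reaches progress $p_{ij}$. Copies do not share progress. A slot may suspend copies and divide its speed among them. A shock of $D$ erases the progress of all running and suspended copies in $D$. The slots are available again immediately.

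### 3.2 Quantification of a Failure's Impact on Execution

The *exposure* of job $j$ on slot $i$ is $x_{ij}=\lambda_ip_{ij}$. Thus an instance has floor $\delta$ if all $x_{ij}\ge\delta$. For a processor of speed $s$ and shock rate $\lambda$, we value progress $y$ at

$$V_s(y)=\frac{e^{\lambda y/s}-1}{\lambda}.$$

This is the classical expected time to reach progress $y$ by restarting after every shock.

**Proposition 1.** *Consider a copy under a schedule that does not see future shocks. Let $\xi(t)\in[0,1]$ be its fraction of the processor and $y(t)$ its progress, frozen when the job completes. Then $V_s(y(t))-\int_0^t\xi$ is a supermartingale.*

*Proof.* Before completion, the drift of $V_s(y)$ is at most $\xi e^{\lambda y/s}-(e^{\lambda y/s}-1)\le\xi$. ∎

### 3.3 Formulation

The cost of a schedule is $\mathbb E\sum_jw_jF_j$, where $F_j$ is the completion time of $j$ minus $r_j$. The prophet and the planner minimize this cost on the original unit-speed slots. An online algorithm knows neither future jobs nor future shocks.

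The algorithm may replace each slot by $c$ *lanes* of speed $s$. Lanes are separate processors, but all lanes of a slot suffer that slot's shocks. When only a speed is stated, $c=1$.

## 4 Underwriter Insurance

### 4.1 Algorithm Design

Each slot has $c$ *regular* lanes of speed $s>1$. If no floor is assumed, it also has one *express* lane of speed $\sigma>1$. The algorithm takes parameters $0<\delta\le\eta\le1/10$ and sets

$$\rho=s^{1/4},\qquad B=2+\frac1{\rho-1},\qquad \Gamma=\frac{3B}{\eta},\qquad H=2+\frac s\delta+\frac{16}{\eta^2}.$$

It also fixes $X\ge1$, with $X=O_s(\log(1/\eta))$, such that

$$\Gamma xe^{x/\rho^3}\le\eta(\rho-1)(e^{x/\rho}-1)\quad\text{for all }x>X.\tag{1}$$

Each pair $(i,j)$ with $p_{ij}<\infty$ receives a kind, a *nominal size* $u_{ij}$ and, unless it is light, a *trial length* $z_{ij}$.

| Kind | Exposure | Lanes | $z_{ij}$ | $u_{ij}$ |
|---|---|---|---|---|
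| light | $x_{ij}<\delta$ | express | none | $p_{ij}/\sigma$ |
| moderate | $\delta\le x_{ij}\le X$ | regular | $p_{ij}/s$ | $(e^{\lambda_iz_{ij}}-1)/\lambda_i$ |
| heavy | $x_{ij}>X$ | regular | $p_{ij}/s$ rounded up to an integer power of $\rho$ | $\Gamma z_{ij}e^{\lambda_iz_{ij}}$ |

Note that $\rho^3z_{ij}<p_{ij}$ for heavy pairs.

**Tickets.** A *plan* for job $j$ gives shares $\gamma_i>0$, summing to $1$, to some slots. It places a *ticket* on one lane of each. A ticket $a$ on slot $i$ has a fixed *density* $\theta_a=w_j/u_{ij}$ and a *volume* $v_a(t)$, initially $\gamma_iu_{ij}$. Its *weight* is $\theta_av_a(t)$, initially $\gamma_iw_j$. Higher density means higher priority, with ties broken by order of placement.

The volume is constant until the job is *settled*, that is, declared complete. Then all work on the job stops and each of its tickets enters *run-off*. Run-off is preemptible dummy work, unaffected by shocks. While a ticket in run-off is served, its volume falls at rate $1/\eta$, and the ticket leaves at volume zero. This variant of fractional flowtime keeps a lane's load from vanishing abruptly when copies succeed elsewhere.

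**Quotes.** Jobs are handled one at a time on release. Slot $i$ quotes to job $j$ the price

$$Q_{ij}=\min_\ell\ u_{ij}\sum_{b\text{ on }\ell}\min\Big(\theta_b,\frac{w_j}{u_{ij}}\Big)\,v_b(r_j),\tag{2}$$

where $\ell$ ranges over the lanes of $i$ allowed by the table. A ticket for slot $i$ goes to a minimizing lane.

**Plans.** A *single plan* gives share $1$ to one light or moderate slot. A *pooled plan* uses heavy slots with a common trial length $z$. Write $q_i=e^{-\lambda_iz}$ and $q(S)=\sum_{i\in S}q_i$. A pool takes reliable slots first, subject to a limit in every domain.

> **Algorithm 1: Choosing a plan for job $j$**
>
> *Procedure* $\mathrm{Pool}(G,z)$: Start with $S=\emptyset$. Call a domain $D$ *full* if $q(S\cap D)\ge e^{-\rho\Lambda_Dz}$. Scan $G$ by nondecreasing $\lambda_i$, adding each slot that currently lies in no full domain. Return $S$.
>
> 1. Compute the quotes and list all single plans.
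> 2. For every nonempty set of the form $G=\{i\text{ heavy}:z_{ij}=z,\ Q_{ij}\le A\}$, list the plan on $S=\mathrm{Pool}(G,z)$ with shares $\gamma_i=q_i/q(S)$.
> 3. Choose a listed plan of least *premium* $\sum_i\gamma_iQ_{ij}+Hw_jv$, where $v$ is the initial volume of each of its tickets.

At most $m$ plans are listed. All tickets of a pooled plan have the same initial volume $v=\Gamma z/q(S)$. Let $\alpha_j$ and $v_j$ be the premium and the initial ticket volume of the chosen plan.

**Regular lanes.** A *trial* runs a fresh copy without preemption for time $z_{ij}$, or until a shock hits the slot. It *succeeds* if no shock hits. The job is settled at the end of its first successful trial, which is no earlier than its true completion.

Pooled tickets obey two further rules.

- A failed trial is followed by preemptible dummy work that brings its total service to $z$.
- The job proceeds in *rounds*, and each ticket may start at most one trial per round. A new round begins as soon as the tickets that have started a trial in the current round have total share at least $\eta$. Running trials continue into the new round.

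A ticket that is only waiting for the next round is *dormant*. The dormant tickets of a job always have total share below $\eta$. Whenever a regular lane is not inside a trial, it serves its non-dormant ticket of highest priority. It does that ticket's dummy work if there is any, and otherwise starts a trial. Simultaneous events are processed one at a time, with settlements first.

**Express lanes.** The *class* of a ticket is $\lceil\log_2v_j\rceil$. A ticket is *open* from the start of its copy until the copy finishes or is erased. The job is settled when the copy finishes. Let $a$ be the ticket of highest priority. The lane applies the first rule that fits.

1. If $a$ is in run-off, serve $a$.
2. If some open ticket has class at most that of $a$, serve the open ticket of least class.
3. Start a copy for $a$.

Consequently the open tickets of a lane have distinct classes.

### 4.2 Analysis of Underwriter

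Let $W_\ell(t)$ be the total ticket weight on lane $\ell$, and let $W=\sum_\ell\int_0^\infty W_\ell(t)\,dt$. The algorithm's cost is at most $\mathbb EW$.

The first proposition says that a pool is diversified, and that it is small only if even a prophet can rarely use its candidate slots.

**Proposition 2.** *Let $G\neq\emptyset$ and $S=\mathrm{Pool}(G,z)$.*

*(a) $0<q(S)<2$.*

*(b) For every $i\in S$, $\ \sum_{i'\in S}e^{-(\lambda_{i'}-\lambda_{ii'})z}\le B$.*

*(c) The probability that some slot of $G$ has no shock in a given interval of length $\rho^2z$ is at most $q(S)^\rho$.*

*Proof.* See Appendix A.1.

The next two propositions show that the premiums pay for the algorithm.

**Proposition 3.** *Let $a$ be a ticket of job $j$ on a regular lane, and fix $t\ge r_j$. Given the history at $t$, the expected service of $a$ from $t$ until settlement is at most $v_j$. If $a$ is pooled, then given the history at $r_j$, its expected number of trials is at most $v_j/z-1$.*

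*Proof.* See Appendix A.2.

**Proposition 4.** *$\mathbb EW$ is finite, and $(1-5\eta)\,\mathbb EW\le(1+\eta)\,\mathbb E\sum_j\alpha_j$.*

*Proof.* See Appendix A.3.

Now fix any unit-speed reference schedule of finite cost, facing the same shocks. It may depend on future shocks. Suppose it completes job $j$ on slot $i(j)$ with flowtime $F_j^*$.

**Proposition 5.** *There is $K=O_s\big(H(e^X/\eta+\eta^{-3})\big)$ such that every job satisfies*

$$(1-\eta)^2\,\mathbb E\alpha_j\le\mathbb E\big[Q_{i(j)j}+Kw_jF_j^*\big].$$

*Proof.* See Appendix A.4.

**Proposition 6.** *Let $\kappa=\eta+\max\{\frac1{c(s-1)},\frac1\sigma\}$. Then*

$$\mathbb E\sum_jQ_{i(j)j}\le\kappa\,\mathbb EW+\frac1\eta\,\mathbb E\sum_jw_jF_j^*.$$

*If the reference schedule does not see future shocks, this holds with $\kappa=\eta+\max\{\frac1{cs},\frac1\sigma\}$. The term $1/\sigma$ may be omitted if there are no light pairs.*

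*Proof.* See Appendix A.5.

Together these give the main results. Whenever a floor $\delta\in(0,1]$ is assumed, the algorithm is told its value.

**Theorem 7.** *Under hierarchical Poisson failures, Underwriter has the following competitive ratios against the prophet.*

*(a) If $c(s-1)>1$, then $c$ lanes of speed $s$ per slot give ratio $O_{s,c}(1/\delta)$ on instances with floor $\delta$. With $c+1$ such lanes, the ratio is $O_{s,c}(1)$ on all instances.*

*(b) For $0<\varepsilon\le1$, speed $2+\varepsilon$ gives ratio $(2/\varepsilon)^{O(1)}/\delta$ on instances with floor $\delta$. Speed $3+\varepsilon$ gives ratio $(2/\varepsilon)^{O(1)}$ on all instances.*

**Theorem 8.** *Under hierarchical Poisson failures, Underwriter is $(1+\varepsilon)$-speed $O_\varepsilon(1/\delta)$-competitive against the planner on instances with floor $\delta$. It is $(2+\varepsilon)$-speed $O_\varepsilon(1)$-competitive against the planner on all instances.*

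*Proof of both theorems.* See Appendix A.6.

## 5 Limits of Insurance

All bounds in this section use unit weights and hold for randomized algorithms.

### 5.1 Impact of Speed and Capacity

**Theorem 9.** *Let $s\ge1$ and $c(s-1)<1$. There is $\delta>0$ such that no online algorithm with $c$ lanes of speed $s$ has a bounded ratio against the prophet, even on one slot with floor $\delta$.*

*Proof.* See Appendix A.7.

At speed $1+\varepsilon$, therefore, fewer than $1/\varepsilon$ lanes per slot do not suffice. By Theorem 7, $\lfloor1/\varepsilon\rfloor+2$ lanes suffice on all hierarchical instances.

### 5.2 Impact of the Floor

**Theorem 10.** *There is $\varepsilon_0>0$ such that, without a floor, no online algorithm of speed $1+\varepsilon_0$ has a bounded ratio against the planner, even on one slot.*

*Proof.* See Appendix A.8.

So a guarantee at every speed $1+\varepsilon$, of the kind stated in [1], cannot extend to all instances of our failure model.

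### 5.3 Impact of the Number of Copies

**Theorem 11.** *Suppose an online algorithm with lanes of speed $s$ runs at most $k$ copies of a job at a time. On $m\ge3$ slots with independent failures and floor $1$, its ratio against either benchmark is at least $(m^{1/s}-1)/(2k\ln m)$.*

*Proof.* Take $\lambda_i=1$ and one job of size $\ln m$ on every slot. An attempt on all slots at once succeeds with probability $1-(1-1/m)^m\ge1/2$, so the planner pays at most $2\ln m$. Summing Proposition 1 over the algorithm's copies gives $m^{1/s}-1\le k\,\mathbb EF$. ∎

### 5.4 Impact of the Hierarchy

**Theorem 12.** *If domains may overlap arbitrarily, then for all constants $s$ and $c$, no online algorithm with $c$ lanes of speed $s$ per slot has a bounded ratio against the prophet. This holds with floor $1$ and all jobs released at time $0$.*

*Proof.* See Appendix A.9.

## 6 Conclusion

For single-task jobs under hierarchical Poisson failures, copies and constant extra speed make up for not knowing future jobs and failures, up to a constant factor in weighted flowtime. With a floor on exposure, the speed threshold against the prophet is $2$. Without a floor we have shown only that it lies in $[2,3]$. Its exact value, the boundary case $c(s-1)=1$, and failures with positive repair times remain open.

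## Appendix A

### A.1 Proof of Proposition 2

(a) The first slot is always added. The domain of all slots was not full before the last addition, so $q(S)<1+1$.

(b) Let $i\in S\cap D$, and let $k$ be the last slot added to $S\cap D$. The domain $D$ was not full before $k$ was added, and $q_k\le q_i$. Hence

$$q\big((S\cap D)\setminus\{i\}\big)\le q(S\cap D)-q_k<e^{-\rho\Lambda_Dz}.$$

The domains containing $i$ form a chain. So for $y\ge0$, the slots $i'$ with $\lambda_{ii'}z\ge y$, if there are any, all lie in one domain $D\ni i$ with $\Lambda_Dz\ge y$. Those in $S\setminus\{i\}$ therefore have total $q$-value at most $e^{-\rho y}$. It follows that

$$\sum_{i'\in S\setminus\{i\}}q_{i'}e^{\lambda_{ii'}z}\le1+\int_0^\infty e^ye^{-\rho y}\,dy=B-1.$$

The term $i'=i$ equals $1$.

(c) At the end, every slot of $G$ lies in a full domain. This is clear for a rejected slot, and the singleton of an accepted slot is full. The maximal full domains are disjoint. A slot in such a domain $D$ survives the interval only if no domain containing $D$ has a shock. That event has probability $e^{-\rho^2\Lambda_Dz}\le q(S\cap D)^\rho$. Summing over the maximal full domains gives at most $q(S)^\rho$. ∎

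### A.2 Proof of Proposition 3

For a moderate ticket, write $\lambda=\lambda_i$ and $z=z_{ij}$. A fresh trial has mean duration $(1-e^{-\lambda z})/\lambda$ and succeeds with probability $e^{-\lambda z}$. The expected total service is therefore $v_j$. If a trial is running with $z'\le z$ time left, the expectation is $(1-e^{-\lambda z'})(1/\lambda+v_j)\le v_j$.

Now consider a pool $S$, and put $q=q(S)$. List the job's trials from time $t$ on, in starting order. Let $E_k$ be the event that the $k$-th trial exists and that its slot has no shock in the following $z$ time units. Let $N=\sum_{k\le n}\mathbf 1_{E_k}$.

Suppose the $k$-th trial starts on slot $i$ at time $\tau$. Condition on the history up to that start and on $E_k$. The job is settled by time $\tau+z$, so all later trials start in $[\tau,\tau+z)$. Starts of the same ticket are at least $z$ apart. Thus there is no later trial on $i$, and at most one on each other slot $i'$.

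The event $E_k$ concerns only domains containing $i$, so the other domains still have independent Poisson shocks. A later trial on $i'$ begins at a stopping time. It contributes to $N$ only if the domains containing $i'$ but not $i$ have no shock for $z$ time units. This has probability $e^{-(\lambda_{i'}-\lambda_{ii'})z}$. By Proposition 2(b),

$$\mathbb E\Big[\mathbf 1_{E_k}\sum_{k\le l\le n}\mathbf 1_{E_l}\Big]\le B\Pr(E_k).$$

Summing over $k$ gives $(\mathbb EN)^2\le\mathbb EN^2\le2B\,\mathbb EN$, so $\mathbb EN\le2B$.

Let $M$ be the sum of $q_i$ over all listed trials. A trial on $i$ contributes to $N$ with probability $q_i$, given the history at its start. Letting $n\to\infty$ therefore gives $\mathbb EM\le2B$.

Every round from $t$ on, except the first and the last, contributes at least $\eta q$ to $M$. So $a$ starts at most $2+M/(\eta q)$ further trials. Including a trial already begun, its expected service is at most

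$$z\Big(3+\frac{2B}{\eta q}\Big)\le\frac zq\Big(6+\frac{2B}\eta\Big)\le\frac{\Gamma z}q=v_j.$$

The same inequality at $t=r_j$ gives the bound on the number of trials. ∎

### A.3 Proof of Proposition 4

An instance admits only finitely many plans, so volumes are bounded. While the regular lanes hold any ticket, one of them is working, and their expected total work is finite by Proposition 3. After the last release, an express lane empties in any sufficiently long shock-free interval. Hence $\mathbb EW<\infty$.

We split the integral of each ticket's weight according to what its lane is doing. A non-dormant ticket is *blocked* while its lane serves a ticket of lower priority.

**Service of equal or higher priority.** Let $a$ and $b$ share a lane, with $b$ of higher priority, and let $t$ be the later of their placement times. On a regular lane, the expected service of $b$ after $t$, including run-off, is at most $(1+\eta)v_b(t)$ by Proposition 3. On an express lane the same bound holds if we exclude the repetition of work erased after $t$.

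The weight of $a$ never increases. Given the history at $t$, this service therefore contributes at most

$$(1+\eta)\,\theta_av_a(t)v_b(t)=(1+\eta)\min(\theta_a,\theta_b)\,v_a(t)v_b(t)$$

in expectation. By (2), this is $1+\eta$ times the term for this pair in the premium of the later job. A ticket's own service is bounded in the same way. The total is at most

$$(1+\eta)\,\mathbb E\sum_j\sum_i\gamma_iQ_{ij}+2\,\mathbb E\sum_jw_jv_j.$$

**Dormancy.** This contributes at most an $\eta$ fraction of the regular lanes' part of $W$.

**Blocking on regular lanes.** A trial of lower priority than $a$ can start only while $a$ is absent or dormant. So an episode of blocking begins only when $a$ is placed or stops being dormant. It ends by the next shock, so its mean length is at most $1/\lambda_i$.

A moderate ticket has at most one episode, and $1\le v_j/z_{ij}$. A pooled ticket has at most one more episode than it has trials, which is at most $v_j/z_{ij}$ in expectation. Since $\lambda_iz_{ij}\ge\delta/s$, the contribution is at most $(s/\delta)\,\mathbb E\sum_jw_jv_j$.

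**Repeated work on express lanes.** Open tickets have distinct classes and volumes below $\delta/\lambda_i$. A shock therefore erases less than $4\delta/\lambda_i$ time units of work. Repeating it costs each ticket present at the shock at most $4\delta/\lambda_i$ times its weight at that moment. Shocks have rate $\lambda_i$, so the expected contribution is at most $4\delta\,\mathbb EW$.

**Blocking on express lanes.** View each ticket's volume as a continuum of particles that disappear in order during run-off. Consider a particle of ticket $a$ with lifetime $L$ and blocked time $L'>0$.

No ticket of lower priority becomes open while $a$ is present. So the blocking tickets were all open when $a$ was placed, and have distinct classes. None of them blocks again after being erased. Let $b$ have the largest initial volume $v$ among the tickets that hold top priority while the particle is blocked. Every blocking ticket has class at most that of $b$, so $L'\le4v$.

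Particles with $L'\le\eta L$ contribute at most an $\eta$ fraction of the express lanes' part of $W$. Charge every other particle to its ticket $b$. Such a particle has density at most $\theta_b$ and lifetime below $4v/\eta$. It is present at a moment when $b$ is unsettled, and its run-off cannot proceed until $b$ is settled.

All particles charged to $b$ therefore disappear within $4v/\eta$ time units after $b$ is settled. Volume falls at rate at most $1/\eta$, so their total volume is at most $4v/\eta^2$. They contribute at most $16\theta_bv^2/\eta^2$. Summing over $b$ gives at most $(16/\eta^2)\sum_jw_jv_j$.

Adding all the parts and using the definition of $H$,

$$\mathbb EW\le(1+\eta)\,\mathbb E\sum_j\alpha_j+(\eta+4\delta)\,\mathbb EW.$$

The claim follows from $\delta\le\eta$. ∎

### A.4 Proof of Proposition 5

Condition on the shocks up to $r_j$. This fixes $\alpha=\alpha_j$ and all quotes to $j$, and later shocks remain Poisson. Put $\tau=\alpha/(Kw_j)$, and let $E$ be the event

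$$Q_{i(j)j}\le(1-\eta)\alpha\quad\text{and}\quad F_j^*\le\tau.$$

Outside $E$ we have $Q_{i(j)j}+Kw_jF_j^*\ge(1-\eta)\alpha$. It therefore suffices to prove $\Pr(E)\le\eta$.

Suppose $E$ occurs and write $i=i(j)$. Then $p_{ij}\le\tau$. If the pair is light or moderate, then $u_{ij}\le e^Xp_{ij}$. The single plan on $i$ then has premium at most $(1-\eta)\alpha+He^X\alpha/K$. For $K>He^X/\eta$, this contradicts the minimality of $\alpha$.

So $i$ lies in one of the sets

$$G_z=\{i'\text{ heavy}:z_{i'j}=z,\ Q_{i'j}\le(1-\eta)\alpha\},$$

where $z\le\tau$ is a power of $\rho$. For each nonempty $G_z$, the plan on $S_z=\mathrm{Pool}(G_z,z)$ was listed. Hence $\alpha\le(1-\eta)\alpha+Hw_j\Gamma z/q(S_z)$, that is,

$$q(S_z)\le\frac{H\Gamma}{\eta K}\cdot\frac z\tau.$$

The slot $i$ has a shock-free interval of length greater than $\rho^3z$ inside $[r_j,r_j+\tau]$. Put $g=(\rho^3-\rho^2)z\ge(\rho-1)z$. That interval contains one of the fixed intervals

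$$[r_j+kg,\ r_j+kg+\rho^2z],\qquad 1\le k\le\tau/g.$$

Proposition 2(c) and a union bound give

$$\Pr(E)\le\sum_{z\le\tau}\frac{\tau}{(\rho-1)z}\Big(\frac{H\Gamma z}{\eta K\tau}\Big)^\rho\le\frac{(H\Gamma/(\eta K))^\rho}{(\rho-1)(1-\rho^{1-\rho})}.$$

The last step sums a geometric series, which converges because $\rho>1$. The bound is at most $\eta$ once $K$ is a sufficiently large multiple of $H/\eta^3$, the multiple depending only on $s$. ∎

### A.5 Proof of Proposition 6

The total volume on a lane falls at rate at most $1/\eta$. Hence, for any density $\theta$ and any $t\ge r_j$, the tickets in (2) satisfy

$$\sum_b\min(\theta_b,\theta)\,v_b(r_j)\le\sum_b\theta_bv_b(t)+\theta\sum_b\big(v_b(r_j)-v_b(t)\big)\le W_\ell(t)+\frac{\theta(t-r_j)}\eta.$$

Let $\beta_i(t)$ be the average of $W_\ell(t)$ over the regular lanes of slot $i$. For a moderate or heavy pair, let $b_{ij}(t)$ be the infimum of $\beta_i$ over $[r_j,t]$. For a light pair, use the weight of the express lane in place of $\beta_i$. Put $C_j^*=r_j+F_j^*$. Taking $\theta=w_j/u_{ij}$ gives

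$$Q_{ij}\le u_{ij}\,b_{ij}(C_j^*)+w_jF_j^*/\eta.\tag{3}$$

Fix a slot $i$. We bound the sum of the first term of (3) over the jobs with $i(j)=i$. Let $\xi_j(t)$ be the fraction of slot $i$ that the reference schedule gives to $j$, so $\sum_j\xi_j\le1$.

**Light pairs.** We have $u_{ij}\le\frac1\sigma\int_{r_j}^{C_j^*}\xi_j$. These jobs therefore contribute at most $1/\sigma$ times the express lane's part of $W$.

**Other pairs, arbitrary reference schedule.** Define

$$\Psi(x)=e^{x/s}-1+\eta(\rho-1)(e^{x/\rho}-1).$$

Then $\lambda_iu_{ij}\le\Psi(x_{ij})$. This is immediate for moderate pairs, and follows from (1) for heavy pairs.

Let $R(t)$ be the time from $t$ to the next shock of slot $i$. The finishing copy of $j$ receives $p_{ij}$ units of work, at rate at most $1$, within one gap between shocks. Since $\Psi'$ is increasing, the integral below is smallest when this work is placed at the end of the gap:

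$$\int_{r_j}^{C_j^*}\Psi'(\lambda_iR(t))\,\xi_j(t)\,dt\ge\int_0^{p_{ij}}\Psi'(\lambda_iy)\,dy\ge u_{ij}.$$

These jobs thus contribute at most $\int_0^\infty\Psi'(\lambda_iR(t))\,\beta_i(t)\,dt$. For fixed $t$, the variable $\lambda_iR(t)$ is exponential with mean $1$ and independent of $\beta_i(t)$. Also $\mathbb E\Psi'(\lambda_iR(t))=\frac1{s-1}+\eta$. The expected contribution is at most

$$\Big(\frac1{s-1}+\eta\Big)\,\mathbb E\int_0^\infty\beta_i.$$

**Other pairs, no foresight.** Convexity gives $\Psi(x)\le(\frac1s+\eta)(e^x-1)$, so $u_{ij}\le(\frac1s+\eta)V_1(p_{ij})$. Let $Z_j(t)$ be $V_1$ of the progress of the reference copy of $j$ on $i$.

The process $b_{ij}$ is bounded, adapted, nonnegative and nonincreasing. Hence $d(b_{ij}Z_j)\le b_{ij}(t-)\,dZ_j$. Proposition 1 and Fatou's lemma give

$$\mathbb E\big[b_{ij}(C_j^*)\,V_1(p_{ij})\,\mathbf 1_{\{i(j)=i\}}\big]\le\mathbb E\int_{r_j}^{C_j^*}\beta_i\,\xi_j.$$

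Summing over $j$ bounds the expected contribution by $(\frac1s+\eta)\,\mathbb E\int_0^\infty\beta_i$.

Finally, $\sum_i\int\beta_i$ is $1/c$ times the regular lanes' part of $W$. Summing (3) over the jobs proves both statements. ∎

### A.6 Proof of Theorems 7 and 8

In each case the maximum in the relevant definition of $\kappa$ will be below $1$. Choose $\eta$ so that $\kappa\le1-9\eta$. Since $(1-5\eta)(1-\eta)^2/(1+\eta)\ge1-8\eta$, Propositions 4–6 give

$$(1-8\eta)\,\mathbb EW\le\kappa\,\mathbb EW+\Big(K+\frac1\eta\Big)\mathbb E\sum_jw_jF_j^*.$$

The competitive ratio is therefore at most $(K+1/\eta)/\eta$.

If a floor is given, set the parameter $\delta$ to the smaller of the floor and $\eta$. No pair is light, so no express lane is needed, and the floor enters the ratio only through $H$. Otherwise set $\delta=\eta$.

For Theorem 7(a), use the extra lane, when present, as an express lane with $\sigma=s$.

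For Theorem 7(b), take $s=2+\varepsilon$ if there is a floor. Otherwise divide each slot's speed into $s=2+\varepsilon/2$ and $\sigma=1+\varepsilon/2$. In both cases $\eta=\varepsilon/30$ works. The constants depending on $s$ are bounded for $s\in[2,3]$, so $e^X=\eta^{-O(1)}$, and the stated ratios follow.

For Theorem 8, use the second value of $\kappa$. Take $s=1+\varepsilon$ if there is a floor, and $s=\sigma=1+\varepsilon/2$ otherwise. ∎

### A.7 Proof of Theorem 9

Take one slot with $\lambda=1$, and let $L$ be exponential with mean $1$. Then $\mathbb EV_s(L)>c$. So there are $\delta>0$ and an integer $n$ such that, with $\nu_k=\Pr(k\delta<L\le(k+1)\delta)$,

$$\sum_{k=1}^n\nu_kV_s(k\delta)=c+\zeta\quad\text{for some }\zeta>0.$$

For each $k\le n$, release a job of size $k\delta$ every $1/\nu_k$ time units until time $T$.

Give a job of size $p$ the value $V_s(p)$. The value released by time $t\le T$ is at least $(c+\zeta)t-O(1)$. By Proposition 1, the algorithm completes expected value at most $ct$ by then. Job values are bounded, so its cost is $\Omega(T^2)$.

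Say that a gap between shocks has type $k$ if its length lies in $(k\delta,(k+1)\delta]$. At the start of such a gap, the prophet runs a waiting job of size $k\delta$, if there is one. Let $N_k(t)$ count the type-$k$ gaps that end by time $t$, and let

$$\Delta_k=\sup_{t\le T}|N_k(t)-\nu_kt|.$$

The strong law for renewal-reward processes gives $\Delta_k/T\to0$ almost surely. Since $N_k(t)\le t/\delta$, bounded convergence gives $\mathbb E\Delta_k=o(T)$.

During any interval in which some job of size $k\delta$ is always unfinished, each type-$k$ gap contained in the interval completes one. So at most $2\Delta_k+2$ such jobs are unfinished at any time up to $T$. Given the shocks up to $T$, the remaining jobs finish in expected time $O(T)$. The prophet's cost is thus $o(T^2)$. ∎

### A.8 Proof of Theorem 10

We use bursts of small jobs to force a choice between two job sizes, like the choice that adversarial crashes force in [10].

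Take one slot with $\lambda=1$. Let $h=1/30$, let $b\ge1$ be a large constant, and put $\varepsilon_0=h/(10b)$. There are $N$ periods. Each begins with a *window* of length $2h$ or $3h$, chosen by an independent fair coin. A *burst* of length $b$ follows, in which a small job of size $b/N^2$ is released every $b/N^2$ time units. At the start of periods $1,21,41,\dots$, we release nine large jobs of size $2h$ and value $1$, and nine of size $3h$ and value $2$.

**The planner.** It runs small jobs on arrival. In each window it attempts a waiting job whose size equals the window's length. For each of the two sizes, every period independently offers a successful attempt with probability at least $e^{-3h}/2>9/20$. Both queues therefore have bounded expected length, and the cost is $O(N)$ on average over the coins.

**The algorithm.** Call a period *late* if large jobs receive more than $h/5$ work during its burst. At least $h/10$ work on small jobs then remains at the end of the burst, which costs $\Omega(N^2)$. So we may assume that the expected number of late periods is at most $1$.

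Call a period *ordinary* if it is not late and the unfinished large jobs have total progress at most $h/5$ at its start. In an ordinary period, this progress plus all new work on large jobs is less than the window length plus $h$. So at most one large job completes, and with a short window it must have size $2h$.

For the sizes $2h$ and $3h$, let $y_2$ and $y_3$ be the initial progress plus the work received in the first $2h$ time units. These are determined before the coin is revealed. In an ordinary period:

- $y_2+y_3\le2.3h$;
- completing a job with a short window requires $y_2\ge1.8h$;
- completing a job of size $3h$ with a long window requires $y_3\ge1.7h$.

The last two requirements are incompatible with each other, given the first bound. So the values obtainable for the two outcomes of the coin are at most $(1,1)$ or at most $(0,2)$. Ordinary periods thus yield expected value at most $1$ per period.

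In any period, the value completed is at most an absolute constant times the time from the last shock before the period (or time $0$) to the period's end. The preceding burst has no shock with probability $e^{-b}$, and this case contributes $O(be^{-b})$ per period in expectation. In all other cases the period yields $O(b)$, and it is ordinary unless it or its predecessor is late.

For large $b$, the first $n$ periods therefore yield expected value at most $1.1n+O(1)$. At least $1.35n$ has been released by the start of period $n$. Hence the algorithm's cost is $\Omega(N^2)$, and some outcome of the coins gives ratio $\Omega(N)$. ∎

### A.9 Proof of Theorem 12

Fix $T\ge1$. Take an integer $\Lambda\ge4$, put $d=2\Lambda$, and take $n\ge4d$. There are $n$ domains, indexed by $[n]$, each of rate $\Lambda/n$.

For each $I\subseteq[n]$ with $|I|\le n/2+d$, create $2^d$ slots of *type* $I$. They belong exactly to the domains outside $I$. For each $J\subseteq[n]$ with $|J|\le n/2$, release a job at time $0$. It has size $1$ on types $I\supseteq J$ with $|I\setminus J|\le d$, and infinite size elsewhere. All exposures are at least $\Lambda/4\ge1$.

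**The prophet.** Let $R$ be the set of domains with a shock in a given unit interval. By Markov's inequality, $|R|\le d$ with probability at least $1/2$. In that case, run job $J$ on a slot of type $J\cup R$. At most $2^d$ jobs are sent to each type, and all of them complete. Every job thus has expected flowtime at most $2$.

**The algorithm.** A lane on which $J$ has finite size is *committed* to $J$ once it has given $J$ total work $1/2$, counting erased work. By time $T$, a lane is committed to at most $2sT$ jobs. There are at most $c2^{d+n}$ lanes and at least $2^{n-1}$ jobs. So the average job has at most $4scT2^d$ committed lanes.

Let $M_J(t)$ be the union of $I\setminus J$ over the types of the lanes committed to $J$ at time $t$. Let $E_J$ be the event that, at some time $t\le T$, a domain in $M_J(t)$ has a shock. The set $M_J(t)$ is determined before time $t$, so

$$\Pr(E_J)\le\frac{\Lambda T}n\,\mathbb E|M_J(T)|.$$

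The average of this bound over $J$ is at most $4scd2^d\Lambda T^2/n$.

Suppose $J$ completes by time $T$ on a lane of type $I$, and $E_J$ does not occur. During the last $1/(2s)$ time units before completion, that lane was committed to $J$, and no domain outside $I$ had a shock. No domain in $I\setminus J$ had one either. So the domains outside $J$, whose total rate is at least $\Lambda/2$, had no shock in one of at most $4sT$ fixed intervals of length $1/(4s)$.

The average probability that a job completes by time $T$ is therefore at most

$$4sT\,e^{-\Lambda/(8s)}+\frac{4scd2^d\Lambda T^2}n.$$

Choose $\Lambda$ and then $n$ so that this is at most $1/2$. The ratio is then at least $T/4$, and $T$ was arbitrary. ∎
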